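\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bf The cheapest elimination by sterile males of a stage-structured mosquito population with equal male and female death rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The sterile insect technique suppresses mosquitoes through releases of sterile males. We determine the schedule that drives a population from equilibrium to extinction with the fewest males, for a life cycle with any number of successive stages and with competition among immatures. We assume that wild males and females have the same death rate, that sterile males die at least as fast, and that there is neither an Allee effect nor a bound on the release rate.

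The optimal schedule is unique up to a delay. Along it, the effective ratio of sterile to wild males increases from $0$ to $R-1+\sqrt{R(R-1)}$, where $R>1$ is the basic offspring number, whatever the other parameters. For every larger stock, the schedule minimising the cumulative number of females is also unique, and its initial and limiting ratios are linked by an explicit formula. The problem is not convex. We prove uniqueness by showing that its optimality system is order preserving and applying the sliding method. If instead wild males die faster than females and more slowly than sterile males, there are a life cycle and a stock for which no optimal ratio has a finite limit.
\end{abstract}

\section{Introduction}

Dengue, chikungunya and Zika are fought mainly by acting on their vectors, the \textit{Aedes} mosquitoes. In the sterile insect technique, reared males are sterilised and released, and the matings they obtain give no offspring. Since these males are expensive, a programme needs to know how many are required for elimination, and when to release them.

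A first answer goes back to Knipling \cite{Knipling}. If a female leaves $R$ daughters at low density, a population facing more than $R-1$ fully competitive sterile males per wild male declines. Elimination criteria for structured models are given in \cite{Anguelov,Strugarek}, and feedback laws based on this ratio in \cite{Bliman19,AgboBidi}. These results identify strategies that succeed, but not the cheapest one. Gumel and Safsten \cite{Gumel} observe that the ratio of $10$ to $1$ often recommended in the field rests on experience rather than on an optimisation.

Optimal releases have been computed numerically, see e.g.\ \cite{Thome,Bliman24} and, among combinations of constant and proportional releases, \cite{Gumel}. Almeida, Duprez, Privat and Vauchelet \cite{ADPV19} reduce a model with eggs, larvae, pupae and adults to two stages, and minimise the final population for a given stock. They prove that an optimal control exists, spends the whole stock and stops before the final time. They leave open the problems of minimising the stock and of actually reaching extinction.

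The closest result to ours is in their later paper \cite{ADPV22}, which minimises the stock needed to bring the females below a given level. When the wild population is reduced to one equation, and the horizon and the maximal release rate are large, the optimal control is shown there to be unique, with a single singular arc. For the structured model of that paper, existence and a final interval without releases are proved, but neither uniqueness nor the shape of the control.

Here we solve the minimal stock problem without removing any stage of the life cycle. We keep the mating law of \cite{ADPV19} and its assumption that both sexes have the same death rate. We also assume that sterile males die at least as fast as wild ones, and that the population starts at equilibrium. The optimal release is then unique up to a delay, and its sterile-to-wild ratio increases from $0$ to
$$
R-1+\sqrt{R(R-1)}.
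$$
This is twice Knipling's threshold, up to an error smaller than $1/2$. We also find the best use of any larger stock, give a convergent algorithm, and relate the result to the finite horizon criteria of \cite{ADPV19,ADPV22}. Lastly, we show that the assumption on the two sexes cannot simply be dropped.

The main idea is to take the ratio as the control. A higher ratio gives a smaller population, hence less competition. Each egg is then more likely to survive, which calls for a higher ratio. The optimality system is therefore order preserving, and an optimal campaign is a front of this system joining persistence to extinction. We compare two fronts with the sliding method of Berestycki and Nirenberg \cite{BN}. Three other ingredients have precedents elsewhere: descent by concavity in the state \cite{Salomon}, monotone iteration of best responses in submodular games \cite{Dianetti}, and linear value functions for positive systems \cite{Rantzer}.

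Section \ref{sec:model} presents the model and Section \ref{sec:optim} the optimisation problems and the results. Section \ref{sec:num} evaluates the formulas on an example, and Section \ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Mathematical modelling}\label{sec:model}

\subsection{Mosquito life cycle}

We consider $n\geq2$ successive stages with densities $X=(X_1,\dots,X_n)$. The first consists of eggs and the last, also written $F=X_n$, of adult females. The parameters are:
\begin{itemize}
\item $a_j>0$, the rate of exit from stage $j$ by death or maturation, with $a_n=\delta_F$;
\item $\tau_j>0$, the rate at which stage $j$ feeds stage $j+1$, $\tau_n$ being the oviposition rate;
\item $k_j\geq0$, the inverse carrying capacity of stage $j$, and $c_j\geq0$, its coefficient of mortality by competition, with $k_n=c_n=0$.
\end{itemize}
We set $w_j(x)=1-k_jx$, $X_0=X_n$ and $\tau_0=\tau_n$. If a fraction $1/(1+r(t))$ of the matings is fertile, the population obeys
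\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
X_1'&=\frac{\tau_nF}{1+r}\,w_1(X_1)-a_1X_1-c_1X_1^2,\\
X_j'&=\tau_{j-1}X_{j-1}\,w_j(X_j)-a_jX_j-c_jX_j^2,\qquad 2\leq j\leq n.
\end{aligned}
\right.
\end{equation}
The unreduced life cycle of \cite{ADPV19} has $n=4$, with $k_1=1/K$ for the eggs and $c_2=c$ for the larvae. The \emph{egg--adult model} optimised there has $n=2$, $k_1=1/K$ and $c_1=0$. We always assume that
\begin{equation}\label{H1}\tag{H1}
R:=\prod_{j=1}^n\frac{\tau_j}{a_j}>1\qquad\text{and}\qquad \sum_{j=1}^n(k_j+c_j)>0.
\end{equation}
Inequalities between vectors, strict or not, are understood componentwise.

\begin{lemma}\label{lem:eq}
Assume \eqref{H1}. For $r=0$, system \eqref{eq:state} has a unique positive equilibrium $X^*$. For every measurable $r\geq0$ the box $\Omega=\prod_j[0,X_j^*]$ is forward invariant, and solutions in $\Omega$ are nondecreasing in the initial datum and nonincreasing in $r$. For $r=0$, the point $X^*$ attracts every compact subset of $\Omega\setminus\{0\}$ uniformly.
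\end{lemma}

\subsection{Sterile insect technique}

The densities $M$ and $M_s$ of wild and sterile males satisfy
\begin{equation}\label{eq:males}
M'=\tau_{n-1}X_{n-1}-\delta_MM,\qquad M_s'=u-\delta_sM_s,\qquad r=\frac{\gamma M_s}{M}.
\end{equation}
Here $\gamma>0$ is the competitiveness of sterile males, and we call $r$ the \emph{ratio}. An unbalanced sex ratio at emergence would only change $\gamma$.

A \emph{release} $u$ is a finite nonnegative measure on $[0,\infty)$, so pulses are allowed. Its total mass $|u|$ is the \emph{stock}, and $M_s(t)=\int_{[0,t]}e^{-\delta_s(t-s)}u(ds)$. The wild population starts at equilibrium: $X(0)=X^*$ and $M(0)=\delta_FF^*/\delta_M$, where $F^*=X_n^*$. We say that $u$ \emph{eliminates} if $X(t)\to0$ as $t\to\infty$.

Except in Section \ref{sec:unequal}, we assume that
\begin{equation}\label{H2}\tag{H2}
\delta_M=\delta_F\leq\delta_s .
\end{equation}
This holds in the control problem of \cite{ADPV19}, and it gives $M=F$.

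\section{Optimisation problems}\label{sec:optim}

For a constant $r\geq0$, let $\sigma(r)$ be the unique solution of
\begin{equation}\label{eq:sigma}
\prod_{j=1}^n\Big(1-\frac{\sigma}{a_j}\Big)=\frac{R}{1+r},\qquad \sigma<\min_ja_j .
\end{equation}
It is the decay rate of a sparse population, and it is positive exactly when $r>R-1$. For $\kappa\geq0$ we set
$$
\bar r_\kappa=R-1+\sqrt{R(R-1+\kappa)},\qquad \sigma_\kappa=\sigma(\bar r_\kappa).
$$

\subsection{Minimal stock}

Our first problem is
\begin{equation}\label{pb:min}
C^*=\inf\{|u|:\ u\text{ eliminates}\}.
\end{equation}

\begin{theorem}\label{thm:min}
Assume \eqref{H1} and \eqref{H2}. Then $0<C^*<\infty$, and there is a release $u_0$ such that the solutions of \eqref{pb:min} are exactly $u_0$ and its delays. Moreover:
\begin{itemize}
\item[(i)] $u_0$ is a bounded function, positive and analytic on $(0,\infty)$;
\item[(ii)] its ratio increases strictly from $0$ to $\bar r_0=R-1+\sqrt{R(R-1)}$;
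\item[(iii)] each $X_j$ decreases strictly, and $e^{\sigma_0t}X_j(t)$ stays between two positive constants.
\end{itemize}
\end{theorem}

Under a constraint $u\leq\overline U$ with $\overline U>\|u_0\|_\infty$, the optimum is thus unchanged, and it is a single singular arc.

The limit has a simple meaning. At low density and constant ratio $r$, each generation is $R/(1+r)$ times the previous one. The total cost is then proportional to $r(1+r)/(1+r-R)$, which is smallest at $\bar r_0$. The theorem shows that competition always makes it optimal to stay below this value, and to approach it monotonically.

\subsection{Larger stocks}

A surplus of males can be used to reduce the exposure to bites. Given a stock $C$, we consider
\begin{equation}\label{pb:C}
\min_{|u|\leq C}B(u),\qquad B(u)=\int_0^\infty F(t)\,dt .
\end{equation}

\begin{theorem}\label{thm:C}
Assume \eqref{H1} and \eqref{H2}. If $C<C^*$, the value of \eqref{pb:C} is infinite. There is an increasing homeomorphism $\kappa\mapsto C(\kappa)$ from $[0,\infty)$ onto $[C^*,\infty)$ such that, for $C=C(\kappa)$, problem \eqref{pb:C} has a unique solution $u_\kappa$. For $\kappa=0$ it is the release of Theorem \ref{thm:min}. Moreover:
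\begin{itemize}
\item[(i)] $u_\kappa$ spends the whole stock, as a pulse of $\sqrt\kappa\,F^*/\gamma$ males at time $0$ followed by a bounded, positive and analytic rate;
\item[(ii)] its ratio $r_\kappa$ increases strictly from $\sqrt\kappa$ to $\bar r_\kappa$, so that
$$
r_\kappa(\infty)=R-1+\sqrt{R\big(R-1+r_\kappa(0)^2\big)};
$$
\item[(iii)] each $X_j$ decreases strictly, and $e^{\sigma_\kappa t}X_j(t)$ stays between two positive constants.
\end{itemize}
\end{theorem}

\subsection{Characterisation of the optimal release}\label{sec:sweep}

Fix $\kappa\geq0$. For $h\geq0$, let
$$
\hat r(h)=(\sqrt h-1)_+,\qquad \Psi(h)=\min_{r\geq0}\Big(r+\frac h{1+r}\Big)=h-\hat r(h)^2 .
$$
The minimum is attained at $\hat r(h)$. The function $\Psi$ is concave and $C^1$, with $\Psi'=1/(1+\hat r)$. We also set
$$
D_j(x)=\frac{a_jx+c_jx^2}{w_j(x)},\qquad \mu_j(x)=w_j(x)D_j'(x)=a_j+2c_jx+k_jD_j(x).
$$
To a trajectory $X$ we associate the adjoint system
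\begin{equation}\label{eq:adj}
\left\{
\begin{aligned}
-q_j'&=\tau_jw_j(X_j)\,q_{j+1}-\mu_j(X_j)\,q_j,\qquad 1\leq j<n,\\
-q_n'&=\kappa+\Psi(\tau_nq_1)-a_nq_n .
\end{aligned}
\right.
\end{equation}
The number $\bar h=(1+\bar r_\kappa)^2$ satisfies $\bar h=R(\kappa+\Psi(\bar h))$. Hence, for $X=0$, system \eqref{eq:adj} has the steady state $\bar q$ given by $\bar q_1=\bar h/\tau_n$ and $\bar q_{j+1}=a_j\bar q_j/\tau_j$.

Let $Q[X]$ be the limit as $T\to\infty$ of the solution of \eqref{eq:adj} with $q(T)=\bar q$ (see Lemma \ref{lem:Q}). For a ratio $r$ with trajectory $X$, we define
$$
\cT r=\hat r\big(\tau_nQ_1[X]\big).
$$

\begin{proposition}\label{prop:sweep}
Assume \eqref{H1} and \eqref{H2}, and let $\kappa\geq0$. An eliminating release has a ratio satisfying $\cT r=r$ if and only if it is $u_\kappa$ or, when $\kappa=0$, a delay of $u_0$. The iterates of $\cT$ starting from the constant $\bar r_\kappa$ decrease to $r_\kappa$, uniformly on $[0,\infty)$.
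\end{proposition}

\subsection{Finite horizons and reduced models}

Let
$$
\cN(\xi)=\sum_{j=1}^n\xi_j\prod_{i=j}^{n-1}\frac{\tau_i}{a_i},\qquad
\Gamma=\frac{\delta_s}{\gamma\delta_F}\big(\sqrt R+\sqrt{R-1}\big)^2 .
$$
The quantity $\cN(\xi)$ counts the females in the state $\xi$, together with those that its immatures would yield without competition.

\begin{theorem}\label{thm:finite}
Assume \eqref{H1} and \eqref{H2}.
\begin{itemize}
\item[(i)] For every release $u$ and every $T\geq0$, one has $u([0,T])+\Gamma\cN(X(T))\geq C^*$.
\item[(ii)] Let $u^i$ be releases supported in $[0,T_i]$ such that $F^i(T_i)\to0$ and $\limsup|u^i|\leq C^*$. Then, after suitable translations in time, the densities $M_s^i$ converge in $L^1(\mathbb R)$ to the one produced by $u_0$, and $u^i\to u_0$ as distributions. Here $M_s$ and $u$ are extended by $0$ to negative times.
\end{itemize}
\end{theorem}

The problem of \cite{ADPV19} is to minimise $\frac12|X(T)|^2$ subject to $0\leq u\leq\overline U$ and $|u|\leq C$. If $C<C^*$, its value is bounded away from $0$ uniformly in $T$ and $\overline U$, by (i). If $C\geq C^*$ and $\overline U\geq\|u_0\|_\infty$, the restriction of $u_0$ to $[0,T]$ shows that the value is $O(e^{-2\sigma_0T})$. When moreover $C=C^*$, part (ii) gives the limit of the optimal controls as $T\to\infty$.

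Part (ii) also applies to the criterion of \cite{ADPV22}, the least stock such that $F(T)\leq\varepsilon$. It gives the limit as $\varepsilon\to0$, provided that $T$ and $\overline U$ are large enough for the restriction of $u_0$ to be admissible.

\begin{corollary}\label{cor}
Assume \eqref{H1} and \eqref{H2}.
\begin{itemize}
\item[(i)] Let $1<j<n$ and $k_j=c_j=0$. Replacing the $j$th equation of \eqref{eq:state} by $a_jX_j=\tau_{j-1}X_{j-1}$ preserves $R$ and $F^*$, and strictly decreases $C^*$.
\item[(ii)] In the egg--adult model,
$$
R+\frac43\sqrt{R(R-1)}+\frac{R-1}2\ \leq\ \frac{\gamma\delta_F\,C^*}{\delta_sF^*}\ \leq\ \Big(1+\frac{\delta_F}{a_1}\Big)\big(\sqrt R+\sqrt{R-1}\big)^2 .
$$
\end{itemize}
\end{corollary}

\subsection{Unequal death rates}\label{sec:unequal}

The equality $\delta_M=\delta_F$ is singled out in \cite{ADPV19} as an assumption to be weakened. Without it, the picture above cannot hold for all life cycles, even with a different limit.

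\begin{theorem}\label{thm:unequal}
Let $0<\delta_F<\delta_M<\delta_s$. There is a life cycle satisfying \eqref{H1} with the following properties.
\begin{itemize}
\item[(i)] No solution of \eqref{pb:min} has a ratio with a finite limit as $t\to\infty$.
\item[(ii)] For some $C$, problem \eqref{pb:C} has a finite value and has solutions, and none of them has a ratio with a finite limit.
\end{itemize}
\end{theorem}

\section{Numerical values}\label{sec:num}

We evaluate the closed formulas for the egg--adult model with the parameters of \cite{ADPV19}. In our notation they are $\tau_1=0.005$, $\tau_2=10$, $a_1=0.08$, $\delta_F=0.04$ and $\delta_s=0.12$ per day, with $\gamma=1$. Then $R=15.625$, and Corollary \ref{cor} gives
$$
129\,F^*\leq C^*\leq273\,F^* .
$$
Table \ref{tab} describes four optimal campaigns. The first column is the cheapest one.

\begin{table}[H]
\centering
\begin{tabular}{|l|c|c|c|c|}
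\hline
Initial ratio $\sqrt\kappa$&0&5&10&30\\\hline
Limiting ratio $\bar r_\kappa$&29.7&39.5&56.9&134.2\\\hline
Asymptotic halving time $\ln2/\sigma_\kappa$ (days)&46.3&35.4&28.3&21.5\\\hline
\end{tabular}
\caption{Optimal campaigns for $R=15.625$. Knipling's threshold is $14.625$.}
\label{tab}
\end{table}

\section{Discussion and conclusion}\label{sec:disc}

Under \eqref{H1} and \eqref{H2}, the cheapest elimination has the same shape for every life cycle. It starts without a pulse, never pauses, and raises the ratio to about twice the threshold for decline. The details of the life cycle affect the stock and the pace, but not the limiting ratio. In particular, treating a stage without competition as instantaneous preserves this ratio but underestimates the stock.

Some limitations remain. Without an Allee effect, extinction is only asymptotic and the releases never stop, although they decay exponentially. Theorem \ref{thm:finite} describes finite campaigns only in the limit of a small target. We have not treated an active bound on the release rate, nor initial states other than the equilibrium.

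Finally, the life cycle in Theorem \ref{thm:unequal} has $R$ close to $1$ and a long, nearly deterministic development time. We do not know whether uniqueness and monotonicity hold for $\delta_M>\delta_F$ with field parameters, or for the structured model of \cite{ADPV22}, in which females mate at emergence.

\appendix

\section{Proof of Lemma \ref{lem:eq}}

Throughout the Appendix, $\Lambda$ is a positive constant that may change from line to line. We use the comparison principle for cooperative systems and the Perron--Frobenius theorem for irreducible matrices with nonnegative off-diagonal entries, see \cite{Smith}.

Each $D_j$ is an increasing bijection from $\{x\geq0:w_j(x)>0\}$ onto $[0,\infty)$. The quotient $D_j(x)/x$ equals $a_j$ if $k_j=c_j=0$. Otherwise it increases from $a_j$ to $\infty$, with a positive derivative.

A positive equilibrium solves $D_j(X_j)=\tau_{j-1}X_{j-1}$ for all $j$. The first $n-1$ equations give $X_1,\dots,X_{n-1}$ as increasing functions of $F$. The last one then reads $\prod_jD_j(X_j)/X_j=\prod_j\tau_j$. Its left side increases strictly from $\prod_ja_j$ to $\infty$ with $F$, so there is exactly one solution. We also obtain
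\begin{equation}\label{eq:stable}
\prod_{j=1}^n\tau_j<\prod_{j=1}^nD_j'(X_j^*).
\end{equation}

On $\Omega$ all the $w_j$ are positive, so \eqref{eq:state} is cooperative and its right side is nonincreasing in $r$. Since $0$ is a solution and $X^*$ a supersolution, invariance and comparison follow.

Let $r=0$. For $0<\lambda\leq1$ the point $\lambda X^*$ is a subsolution, so the solution starting there increases to a positive equilibrium, which is $X^*$. As each stage feeds the next, the flow at time $1$ sends any compact subset of $\Omega\setminus\{0\}$ above some $\lambda X^*$. This proves the uniform attraction.\qed

\section{Proof of Theorems \ref{thm:min} and \ref{thm:C} and of Proposition \ref{prop:sweep}}

We write \eqref{eq:state} as $X'=A(r,X)X$. The matrix $A(r,X)$ has diagonal entries $-a_j-c_jX_j$, entries $\tau_{j-1}w_j(X_j)$ in position $(j,j-1)$, and $\tau_nw_1(X_1)/(1+r)$ in position $(1,n)$. One has $A(r,X)\leq A(r,0)$, and for constant $r$ the Perron eigenvalue of $A(r,0)$ is $-\sigma(r)$.

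\begin{lemma}\label{lem:decay}
Let $X$ solve \eqref{eq:state} in $\Omega$.
\begin{itemize}
\item[(i)] If $\liminf_{t\to\infty}r(t)>R-1$, then $X$ decays exponentially.
\item[(ii)] If $F\in L^1$, then $X\in L^1$ and $X\to0$.
\item[(iii)] If $X\to0$ and $rF\in L^1$, then $X\in L^1$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), note that $X'\leq A(r_1,0)X$ for large $t$, with a constant $r_1>R-1$. For (ii), use $X_j'\leq\tau_{j-1}X_{j-1}-a_jX_j$ successively, and the fact that $X$ is Lipschitz.

For (iii), let $\ell>0$ be a left Perron vector of $A(0,0)$, with eigenvalue $\lambda>0$. Since $1-1/(1+r)\leq r$, we have for large $t$
$$
(\ell\cdot X)'\geq\lambda\,\ell\cdot X-\Lambda|X|^2-\Lambda rF\geq\tfrac\lambda2\,\ell\cdot X-\Lambda rF .
$$
Integrating this inequality gives the claim.
\end{proof}

\paragraph{The relaxed problem.}
Let $\cR$ be the set of measurable $r\geq0$ whose trajectory from $X^*$ satisfies $X\to0$ and $rF\in L^1$. By Lemma \ref{lem:decay}, it contains the constants larger than $R-1$, and
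$$
I_\kappa(r)=\int_0^\infty(r+\kappa)F\,dt
$$
is finite on $\cR$. Since $\int_0^\infty M_s=|u|/\delta_s$ and $\gamma M_s=rF$, the ratio of an eliminating release belongs to $\cR$, and
\begin{equation}\label{eq:link}
I_\kappa(r)=\frac\gamma{\delta_s}|u|+\kappa B(u).
\end{equation}
We minimise $I_\kappa$ over $\cR$, and check afterwards that the minimiser comes from a nonnegative release.

\paragraph{First order optimality conditions.}
We derive them from a descent inequality, which avoids transversality conditions at infinity.

\begin{lemma}\label{lem:Q}
For every continuous $X:[0,\infty)\to\Omega$, the limit $Q[X]$ exists, solves \eqref{eq:adj} and satisfies $0\leq Q[X]\leq\bar q$. The map $Q$ reverses order, and $Q[X(\cdot+s)]=Q[X](\cdot+s)$ for $s\geq0$. If $X\in L^1$, then
\begin{equation}\label{eq:Qlow}
Q[X](t)\geq\exp\Big(-\Lambda\int_t^\infty|X|\Big)\,\bar q .
\end{equation}
\end{lemma}

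\begin{proof}
Write \eqref{eq:adj} as $-q'=g(X,q)$. This system is cooperative in backward time. For $q\geq0$ the field $g$ is nonincreasing in $X$, because $w_j$ is nonincreasing and $\mu_j$ nondecreasing. Hence $g(X,\bar q)\leq0\leq g(X,0)$.

The solution $q^T$ with $q^T(T)=\bar q$ therefore lies between $0$ and $\bar q$, and is nonincreasing in $T$ and in $X$. Letting $T\to\infty$ gives all the claims except \eqref{eq:Qlow}.

For $0\leq\lambda\leq1$, the concavity of $\Psi$ gives $g(X,\lambda\bar q)\geq\lambda g(X,\bar q)\geq-\Lambda|X|\lambda\bar q$. So the right side of \eqref{eq:Qlow} is a backward subsolution, and it lies below every $q^T$.
\end{proof}

It follows that $\cT$ preserves order, and that the functions $\cT r$ are uniformly Lipschitz with values in $[0,\bar r_\kappa]$. If $r\in\cR$, then $\cT r(t)\to\bar r_\kappa>R-1$ by \eqref{eq:Qlow}, so $\cT r\in\cR$.

\begin{lemma}\label{lem:descent}
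For every $r\in\cR$, with female density $F$,
$$
I_\kappa(\cT r)+\int_0^\infty\frac{(r-\cT r)^2}{1+r}\,F\,dt\leq I_\kappa(r).
$$
In particular, every minimiser of $I_\kappa$ is a fixed point of $\cT$.
\end{lemma}

\begin{proof}
Let $X$ and $Y$ be the trajectories of $r$ and $\rho=\cT r$. Put $q=Q[X]$, $h=\tau_nq_1$ and $z_j=\int_{X_j}^{Y_j}dx/w_j(x)$. Since $D_j'=\mu_j/w_j$, the monotonicity of $w_j$ and $\mu_j$ gives
\begin{equation}\label{eq:concave}
Y_j-X_j\leq w_j(X_j)z_j,\qquad D_j(Y_j)-D_j(X_j)\geq\mu_j(X_j)z_j .
\end{equation}
Using \eqref{eq:state}, \eqref{eq:adj} and $z_n=Y_n-X_n$, we compute
\begin{align*}
(q\cdot z)'={}&\sum_{j=1}^nq_j\big[\mu_j(X_j)z_j-D_j(Y_j)+D_j(X_j)\big]
+\sum_{j=1}^{n-1}\tau_jq_{j+1}\big[Y_j-X_j-w_j(X_j)z_j\big]\\
&+\Big(\frac h{1+\rho}-\kappa-\Psi(h)\Big)Y_n-\Big(\frac h{1+r}-\kappa-\Psi(h)\Big)X_n .
\end{align*}
Both sums are nonpositive by \eqref{eq:concave}. Since $\rho=\hat r(h)$, we have $\Psi(h)=\rho+h/(1+\rho)$. Separating the cases $h\geq1$ and $h<1$, we also find
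$$
r+\frac h{1+r}-\Psi(h)\geq\frac{(r-\rho)^2}{1+r}.
$$
Therefore
$$
(q\cdot z)'\leq-(\rho+\kappa)Y_n+(r+\kappa)X_n-\frac{(r-\rho)^2}{1+r}X_n .
$$
We integrate over $(0,\infty)$, using that $q$ is bounded and that $z$ vanishes at $0$ and at infinity.
\end{proof}

\paragraph{Uniqueness and monotonicity.}
From now on, fixed points of $\cT$ are understood to be in $\cR$.

\begin{lemma}\label{lem:ends}
If $r$ is a fixed point, then $r(0)=\sqrt\kappa$ and each $e^{\sigma_\kappa t}X_j(t)$ stays between two positive constants.
\end{lemma}

\begin{proof}
Let $q=Q[X]$ and
$$
H=\big(\kappa+\Psi(\tau_nq_1)\big)X_n+\sum_{j=1}^{n-1}\tau_jq_{j+1}X_j-\sum_{j=1}^nq_jD_j(X_j).
$$
As $\Psi'(\tau_nq_1)=1/(1+r)$, the equations read $X_j'=w_j\,\partial_{q_j}H$ and $q_j'=-w_j\,\partial_{X_j}H$. So $H$ is constant, and it is zero because $X\to0$. At $t=0$, the relations $D_j(X_j^*)=\tau_{j-1}X_{j-1}^*$ give $H=(\kappa-r(0)^2)F^*$. This proves the first claim.

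Since $r\to\bar r_\kappa$, the trajectory $X$ decays exponentially, and so does $\bar r_\kappa-r$ by \eqref{eq:Qlow}. Let $v>0$ be a right Perron vector of $A(\bar r_\kappa,0)$. There is then a nonnegative $\varepsilon\in L^1(0,\infty)$ such that
$$
-\varepsilon v\leq A(r,X)v+\sigma_\kappa v\leq\varepsilon v .
$$
The functions $v\exp(-\sigma_\kappa t\pm\int_0^t\varepsilon)$ are thus a supersolution and a subsolution of the linear system $Z'=A(r(t),X(t))Z$. Since $X$ solves this system, it stays between positive multiples of them.
\end{proof}

Call a fixed point \emph{immediate} if it does not vanish identically on any interval $(0,s)$. The following sliding lemma is the central step.

\begin{lemma}\label{lem:slide}
Let $r$ and $\rho$ be fixed points with trajectories $X$ and $Y$, and let $\rho$ be immediate. Then $Y(t+s)<X(t)$ for all $t\geq0$ and $s>0$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of $s>0$ such that $Y(\cdot+s)\leq X$ on $[0,\infty)$. It is closed in $(0,\infty)$, and it contains all large $s$ by Lemma \ref{lem:ends}. We claim that for each $s\in\Sigma$ there is $\eta>0$ such that
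\begin{equation}\label{eq:gap}
Y(t+s)\leq(1-\eta)X(t)\qquad\text{for all }t\geq0 .
\end{equation}
Lemma \ref{lem:ends} gives $|Y_j'|\leq\Lambda Y_j$, so \eqref{eq:gap} implies that $\Sigma$ is open. Then $\Sigma=(0,\infty)$, and the lemma follows from \eqref{eq:gap}.

To prove the claim, set $\tilde Y=Y(\cdot+s)$ and $Z=X-\tilde Y\geq0$. As $\rho$ is immediate, $Y_1<X_1^*$ at all positive times, and this strict inequality passes from each stage to the next. Hence $Z(0)\geq\eta_0X^*$ for some $\eta_0>0$.

By Lemma \ref{lem:Q}, $Q[Y](\cdot+s)=Q[\tilde Y]\geq Q[X]$. Since $\rho$ and $r$ are fixed points, this gives $\rho(\cdot+s)\geq r$. Subtracting the state equations, we get for $j\geq2$
$$
Z_j'=\tau_{j-1}w_j(X_j)Z_{j-1}-(a_j+c_jX_j)Z_j-\big(\tau_{j-1}k_j\tilde Y_{j-1}+c_j\tilde Y_j\big)Z_j .
$$
For $j=1$, because $\rho(\cdot+s)\geq r$, the same relation holds with $\geq$ in place of $=$ and $\tau_n/(1+r)$ in place of $\tau_0$. Thus
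$$
Z'\geq A(r,X)Z-\Lambda|\tilde Y|Z .
$$
Since $X'=A(r,X)X$, comparison yields $Z(t)\geq\eta_0\exp(-\Lambda\int_0^t|\tilde Y|)\,X(t)$. As $\tilde Y$ is integrable, \eqref{eq:gap} follows.
\end{proof}

If $r$ and $\rho$ are both immediate, we let $s\to0$ and exchange their roles to get $X=Y$, whence $r=\rho$. So \emph{there is at most one immediate fixed point}.

Taking $\rho=r$ shows that its trajectory is strictly decreasing. By Lemma \ref{lem:Q}, $q=Q[X]$ and $r$ are then nondecreasing. In particular $r>0$ and $\tau_nq_1>1$ on $(0,\infty)$, so $(X,q)$ solves an analytic differential system there. Being analytic and nondecreasing, with $r(0)=\sqrt\kappa<\bar r_\kappa=r(\infty)$, the ratio is strictly increasing.

For $\kappa>0$, every fixed point is immediate by Lemma \ref{lem:ends}. For $\kappa=0$, let $[0,t_0]$ be the largest initial interval on which a fixed point $r$ vanishes. Then $X(t_0)=X^*$, and $r(\cdot+t_0)$ is an immediate fixed point.

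\paragraph{Existence of an optimal ratio.}
Let $\kappa>0$. By Lemma \ref{lem:descent}, the image under $\cT$ of a minimising sequence is again minimising. It is bounded and uniformly Lipschitz, so a subsequence converges locally uniformly, together with its trajectories. By Fatou's lemma the limit satisfies $\int(r+\kappa)F\leq\inf I_\kappa$, and it belongs to $\cR$ by Lemma \ref{lem:decay}(ii). Thus $I_\kappa$ has a unique minimiser $r_\kappa$, which is the only fixed point.

Now let $\kappa\geq0$ and let $\kappa_i\to\kappa$ with $\kappa_i>0$. Along a subsequence, the states and adjoints of $r_{\kappa_i}$ converge locally uniformly to a solution $(X,q)$ of \eqref{eq:state} and \eqref{eq:adj}. The limit ratio $r=\hat r(\tau_nq_1)$ is nondecreasing, with $r(0)=\sqrt\kappa$ and $\tau_nq_1\geq1$. For every $\rho\in\cR$,
\begin{equation}\label{eq:fatou}
\int_0^\infty(r+\kappa)F\leq\liminf I_{\kappa_i}(r_{\kappa_i})\leq\limsup I_{\kappa_i}(r_{\kappa_i})\leq\lim I_{\kappa_i}(\rho)=I_\kappa(\rho).
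\end{equation}

Suppose that $r\equiv0$. Then $\kappa=0$, $X\equiv X^*$ and $\tau_nq_1\equiv1$. The equations \eqref{eq:adj} show successively that all the $q_j$ are positive constants, with $\tau_jq_{j+1}=D_j'(X_j^*)q_j$ for $1\leq j\leq n$, where $q_{n+1}=q_1$. The product of these identities contradicts \eqref{eq:stable}.

So $r$ is bounded below by a positive constant for large $t$, and \eqref{eq:fatou} gives $F\in L^1$. Hence $r\in\cR$ and $r$ minimises $I_\kappa$. In particular $I_0$ has a minimiser, so for $\kappa=0$ the immediate fixed point $r_0$ exists. Since a delay does not change $I_0$, both the minimisers of $I_0$ and the fixed points are exactly $r_0$ and its delays.

Finally, taking $\rho=r$ in \eqref{eq:fatou} shows that $I_{\kappa_i}(r_{\kappa_i})\to I_\kappa(r)$. Fatou's lemma applies separately to the two terms of the cost, so each of them converges. Therefore $\kappa\mapsto I_0(r_\kappa)$ is continuous on $[0,\infty)$.

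\paragraph{Structure of the control.}
A ratio determines $F$, then $M_s=rF/\gamma$, and then $u$. For $r_\kappa$, we obtain a pulse $\sqrt\kappa F^*/\gamma$ at time $0$ and, for $t>0$, the rate
$$
u_\kappa=\frac{(r_\kappa F)'+\delta_sr_\kappa F}{\gamma}
=\frac1\gamma\Big(r_\kappa'F+r_\kappa\big(\tau_{n-1}X_{n-1}+(\delta_s-\delta_F)F\big)\Big).
$$
This rate is analytic and $O(e^{-\sigma_\kappa t})$. It is positive because $r_\kappa$ increases and $\delta_s\geq\delta_F$. So $u_\kappa$ is a release, and Theorem \ref{thm:min} follows from \eqref{eq:link} with $\kappa=0$.

Set $C(\kappa)=|u_\kappa|=\delta_sI_0(r_\kappa)/\gamma$. This function is continuous, with $C(0)=C^*$ and $C(\kappa)\geq\sqrt\kappa F^*/\gamma$. Let $\kappa<\kappa'$. By Lemma \ref{lem:ends}, $r_{\kappa'}$ does not minimise $I_\kappa$ and $r_\kappa$ does not minimise $I_{\kappa'}$. With $\Delta=B(u_\kappa)-B(u_{\kappa'})$, this reads
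$$
\kappa\Delta<\frac\gamma{\delta_s}\big(C(\kappa')-C(\kappa)\big)<\kappa'\Delta .
$$
Hence $\Delta>0$ and $C(\kappa')>C(\kappa)$, so $C(\cdot)$ is an increasing homeomorphism onto $[C^*,\infty)$.

By Lemma \ref{lem:decay}(ii), a release with $B(u)<\infty$ eliminates. This settles the case $C<C^*$. If $|u|\leq C(\kappa)$ and $B(u)\leq B(u_\kappa)$, then the ratio of $u$ minimises $I_\kappa$ by \eqref{eq:link}. For $\kappa>0$ this forces $u=u_\kappa$. For $\kappa=0$ it also does, since a delay $t_0$ adds $F^*t_0$ to $B$. Theorem \ref{thm:C} is proved.

\paragraph{Convergence of the iteration.}
The fixed points have been identified above. Let $\rho^0\equiv\bar r_\kappa$ and $\rho^{i+1}=\cT\rho^i$. Since $\rho^1\leq\rho^0$, $r_\kappa\leq\rho^0$ and $\cT$ preserves order, the sequence decreases to some $\rho$ with $r_\kappa\leq\rho\leq\bar r_\kappa$. In particular $\rho\in\cR$.

The trajectories $X^i$ increase locally uniformly to the trajectory $X$ of $\rho$. With the notation of the proof of Lemma \ref{lem:Q},
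$$
Q[X]=\inf_T\inf_iq^T[X^i]=\inf_iQ[X^i].
$$
So $\rho$ is a fixed point. It is immediate because $\rho\geq r_\kappa$, and hence $\rho=r_\kappa$. All these functions are continuous on $[0,\infty]$, so the convergence is uniform by Dini's theorem.\qed

\section{Proof of Theorem \ref{thm:finite} and Corollary \ref{cor}}

In this section $\kappa=0$. For $\xi\in\Omega$, let $V(\xi)$ be the infimum of $\int_0^\infty rF$ over the measurable $r\geq0$ that drive $\xi$ to $0$. The function $V$ is nondecreasing, and $V^*:=V(X^*)=\gamma C^*/\delta_s$.

\paragraph{The threshold.}
Under the constant ratio $\bar r_0$,
$$
(\bar q\cdot X)'\leq\bar q\cdot A(\bar r_0,0)X=\Big(\frac{\bar h}{1+\bar r_0}-\Psi(\bar h)\Big)F=-\bar r_0F .
$$
Starting from $\xi$, this ratio therefore costs at most $\bar q\cdot\xi=\gamma\Gamma\cN(\xi)/\delta_s$. Following the ratio of $u$ on $[0,T]$ and $\bar r_0$ afterwards gives
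\begin{equation}\label{eq:concat}
V^*\leq\gamma\int_0^TM_s+\bar q\cdot X(T)\leq\frac\gamma{\delta_s}\Big(u([0,T])+\Gamma\cN(X(T))\Big),
\end{equation}
which is (i).

\paragraph{Convergence of nearly optimal releases.}
We have $F^i(T_i-t)\leq e^{\delta_Ft}F^i(T_i)$. Hence $T_i\to\infty$ and $F^i(T_i-\cdot)\to0$ locally uniformly. The inequalities $X_j'\leq\tau_{j-1}X_{j-1}-a_jX_j$ then give $X^i(T_i)\to0$.

Let $r^i$ be the ratio of $u^i$ on $[0,T_i]$, continued by $\bar r_0$. From now on $X^i$ is the trajectory of $r^i$, and $S^i=r^iF^i$. The estimates in \eqref{eq:concat} show that $I_0(r^i)\to V^*$, and that both $S^i$ and $M_s^i$ have vanishing integrals over $(T_i,\infty)$. So $\|S^i-\gamma M_s^i\|_{L^1}\to0$, and it suffices to study $S^i$.

For every $r\in\cR$ and $t\geq0$,
\begin{equation}\label{eq:dpp}
V^*-\int_0^trF\leq V(X(t))\leq\int_t^\infty rF .
\end{equation}
Apply this to $r_0$ at a small time $t>0$, where $X(t)<X^*$. Since $V$ is nondecreasing, $V>3V^*/4$ in a neighbourhood of $X^*$ in $\Omega$. Also $V(\xi)\leq\bar q\cdot\xi<V^*/4$ near $0$.

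Choose $t_i$ such that $\int_0^{t_i}S^i=V^*/2$. Delaying $r^i$ if necessary, we may assume that $t_i\to\infty$. By \eqref{eq:dpp}, for large $i$, the trajectory $X^i$ avoids a fixed neighbourhood of $0$ before $t_i$ and a fixed neighbourhood of $X^*$ after $t_i$.

Along a subsequence, $(X^i,Q[X^i])(\cdot+t_i)$ converges locally uniformly on $\mathbb R$ to some $(X,q)$ satisfying \eqref{eq:adj}. Put $\rho=\hat r(\tau_nq_1)$. For any bounded interval $J$, Lemma \ref{lem:descent} and the Cauchy--Schwarz inequality give
$$
\Big(\int_{t_i+J}|r^i-\cT r^i|\,F^i\Big)^2\leq\big(I_0(r^i)-V^*\big)\int_{t_i+J}(1+r^i)F^i\longrightarrow0 .
$$
Thus $S^i(\cdot+t_i)\to\rho F$ in $L^1_{\rm loc}$, the limit $X$ solves \eqref{eq:state} with ratio $\rho$, and $\int_{\mathbb R}\rho F\leq V^*$.

The equation for $X$ differs from the uncontrolled one by a term bounded by $\tau_n\rho F\in L^1(\mathbb R)$. Its limit sets at $\pm\infty$ are therefore compact and invariant under the uncontrolled flow. The one at $-\infty$ does not contain $0$, and the one at $+\infty$ does not contain $X^*$. By Lemma \ref{lem:eq}, $X(-\infty)=X^*$ and $X(+\infty)=0$.

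Since $\Psi(h)\leq h$, we have $-q'\leq G(X)q$, where $G(X)$ is the cyclic matrix with diagonal entries $-\mu_j(X_j)$ and off-diagonal entries $\tau_jw_j(X_j)$. By \eqref{eq:stable}, the Perron eigenvalue of $G(X^*)$ is negative. Hence $q(t)\to0$ as $t\to-\infty$, and $\rho$ vanishes on some half-line $(-\infty,t_0]$. By the uniform attraction in Lemma \ref{lem:eq}, $X=X^*$ on this half-line.

So $\rho(\cdot+t_0)$ belongs to $\cR$ and minimises $I_0$, and $\rho$ is a translate of $r_0$. As $\int S^i\to V^*=\int\rho F$, the convergence holds in $L^1(\mathbb R)$. The translate is fixed by the condition $\int_{-\infty}^0\rho F=V^*/2$, so the whole sequence converges. Since $u=M_s'+\delta_sM_s$ as distributions, (ii) follows.\qed

\paragraph{Proof of Corollary \ref{cor}.}
Let $X$ be the trajectory of $r_0$. For (i), the reduced system is of the form \eqref{eq:state}, with stage $j$ removed and $\tau_{j-1}$ replaced by $\tau_{j-1}\tau_j/a_j$. It has the same $R$ and $F^*$. Since $X_j$ decreases strictly, $a_jX_j\geq\tau_{j-1}X_{j-1}$, with strict inequality at some times. The other components of $X$ thus form a supersolution of the reduced system with ratio $r_0$, which is not a solution. Under $r_0$, the reduced system therefore has a female density at most $F$, and strictly smaller at some positive times. Its cost $I_0(r_0)$ is strictly smaller, and so is its minimal stock.

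For (ii), the upper bound is Theorem \ref{thm:finite}(i) with $u=0$, since $\cN(X^*)=(1+\delta_F/a_1)F^*$. For the lower bound, put $b=(R-1)(1-F/F^*)$ and $z=r_0-b$. As $k_1\tau_2F^*/a_1=R-1$, the inequality $X_1'\leq0$ gives $\tau_1X_1\geq\delta_FRF/(z+R)$. Hence $0\leq-F'\leq\delta_FFz/(z+R)$. Wherever $F'<0$, we have $z>0$ and
$$
\delta_Fr_0F\geq-F'\,\frac{(z+b)(z+R)}z\geq-F'\big(\sqrt R+\sqrt b\big)^2 .
$$
Integrating as $F$ goes from $F^*$ to $0$ gives the result.\qed

\section{Proof of Theorem \ref{thm:unequal}}

\paragraph{Choice of the life cycle.}
Take $N=n-1$ immature stages with $a_j=\tau_j=N/t_d$, where $t_d>0$. Take $\tau_n=R\delta_F$ and $k_1=1$, and let all the other $k_j$ and all the $c_j$ vanish. For $e\in\{F,M\}$, the function
$$
\Phi_e(z)=(1+zt_d/N)^{-N}(1+z/\delta_e)^{-1}
$$
is the Laplace transform of a probability density $p_e$ on $(0,\infty)$. Equation \eqref{eq:sigma} becomes $R\,\Phi_F(-\sigma)=1+r$. Define
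$$
\Theta(\sigma,\omega)=\operatorname{Re}\left[\Big(1-\frac{\Phi_F(\mathrm i\omega-\sigma/2)}{\Phi_F(-\sigma)}\Big)\overline{\Big(1-\frac{\Phi_M(\mathrm i\omega-\sigma/2)}{\Phi_M(-\sigma)}\Big)}\right].
$$
Let $\beta=\frac12(1/\delta_F+1/\delta_M)$. As $\omega\to0$,
$$
1-\frac{\exp(\mathrm i\omega\beta)}{1+\mathrm i\omega/\delta_e}=\mathrm i\omega\Big(\frac1{\delta_e}-\beta\Big)+O(\omega^2),
$$
and the two numbers $1/\delta_e-\beta$ are opposite and nonzero. We can therefore fix $\omega_0\in(0,2\pi/\beta)$ at which the expression for $F$, multiplied by the conjugate of the one for $M$, has a negative real part.

Set $t_d=2\pi/\omega_0-\beta$. Then $(1+\mathrm i\omega_0t_d/N)^{-N}\to\exp(\mathrm i\omega_0\beta)$ as $N\to\infty$, and we fix $N$ such that $\Theta(0,\omega_0)<0$. By continuity, $\Theta(\sigma,\omega_0)<0$ on some interval $0\leq\sigma\leq\sigma_*$ with $\sigma_*>0$. Finally we choose $R>1$ and $\kappa_*>0$ such that
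\begin{equation}\label{eq:small}
\delta_F\delta_M\big(R-1+\kappa_*\delta_M/\delta_F\big)\leq\sigma_*^2 .
\end{equation}

\paragraph{Reduction to a penalised problem.}
For $\kappa\in\{0,\kappa_*\}$, consider the cost
$$
J_\kappa(u)=\frac\gamma{\delta_s}|u|+\kappa B(u)=\int_0^\infty(rM+\kappa F)\,dt
$$
over the eliminating releases. Such releases exist, because $\delta_s>\delta_M$ allows any constant ratio to be maintained.

The cost $J_{\kappa_*}$ has a minimiser. Indeed, a minimising sequence has bounded mass, so a subsequence converges vaguely. Then $M_s$ converges boundedly almost everywhere, and the trajectories converge locally uniformly. We conclude by Fatou's lemma and Lemma \ref{lem:decay}(ii), whose proof does not use \eqref{H2}.

Let $C$ be the stock of this minimiser. The minimiser solves \eqref{pb:C}, and every solution of \eqref{pb:C} minimises $J_{\kappa_*}$. It thus suffices to reach a contradiction when a minimiser $u$ of $J_\kappa$, with $\kappa\in\{0,\kappa_*\}$, has a ratio tending to some $r_\infty<\infty$.

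\paragraph{The linear limit.}
By the \emph{linear system} we mean the equations for $(X,M)$ with $k_1=0$. Let $t_i\to\infty$. Since $\delta_M>\delta_F$, we have $M\leq F$. So a subsequence of $(X,M)(t_i+\cdot)/|X(t_i)|$ converges locally uniformly to a nonzero, nonnegative solution on $\mathbb R$ of the linear system with ratio $r_\infty$.

By the Perron--Frobenius theorem, the $X$ part of such a solution is a Perron vector times $\exp(-\sigma t)$, where $\sigma=\sigma(r_\infty)<\delta_F$. The $M$ part is also proportional to $\exp(-\sigma t)$, since $0\leq M\leq F$ on $\mathbb R$ excludes a term in $\exp(-\delta_Mt)$. As the sequence $t_i$ was arbitrary, $|X(t+1)|/|X(t)|\to\exp(-\sigma)$. Since $X\to0$, we get $\sigma\geq0$, that is, $r_\infty\geq R-1$.

We rescale the limit solution so that $F/(1+r_\infty)=\exp(-\sigma t)$. Let $\mathcal I(\rho)=\int_0^\infty(\rho M+\kappa F)$ be the cost of a ratio $\rho$ in the linear system, started from the value of this solution at time $0$. We claim that
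\begin{equation}\label{eq:linopt}
\mathcal I(r_\infty)\leq\mathcal I(\rho)<\infty
\end{equation}
for every bounded $C^1$ function $\rho$ with $\inf\rho>R-1$, $\rho(0)\geq r_\infty$ and $\rho'\geq-(\delta_s-\delta_M)\rho$.

Suppose first that $\rho(0)>r_\infty$. For large $i$, modify $u$ from time $t_i$ on, so that $\gamma M_s=\rho(\cdot-t_i)M$. This requires a nonnegative pulse at $t_i$ and then a nonnegative rate, because $M'\geq-\delta_MM$. The new release eliminates. Its cost after $t_i$ is at most the cost of $\rho$ in the linear system, which is a linear function of $(X,M)(t_i)$. Dividing by $|X(t_i)|$, we obtain \eqref{eq:linopt} from the optimality of $u$ and Fatou's lemma. The case $\rho(0)=r_\infty$ follows by considering $\rho+\eta$ with $\eta\downarrow0$.

In particular $\mathcal I(r_\infty)$ is finite, so $\sigma>0$ and $r_\infty>R-1$.

\paragraph{First and second order conditions.}
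Put $\ell_e=\Phi_e(-\sigma)$, $x=1+r_\infty=R\ell_F$ and $m=R\ell_M\delta_F/\delta_M$. Introduce the averages
$$
\Pi_e\varphi(t)=\frac1{\ell_e}\int_0^\infty\varphi(t-s)\exp(\sigma s)\,p_e(s)\,ds .
$$
Let $\psi\in C_c^\infty(0,\infty)$, extended by $0$, and set $\varphi=1+\varepsilon\psi$ and $\rho_\varepsilon=x\,\Pi_F\varphi/\varphi-1$. Then $\rho_\varepsilon(0)=r_\infty$, and $\rho_\varepsilon-r_\infty$ and $\rho_\varepsilon'$ tend uniformly to $0$ with $\varepsilon$. So \eqref{eq:linopt} applies for small $|\varepsilon|$.

In the linear system, with $y=F/(1+\rho)$ continued by $\exp(-\sigma t)$ for $t<0$, one has $F=R\,p_F*y$ and $M=R(\delta_F/\delta_M)\,p_M*y$. The solution with ratio $\rho_\varepsilon$ is therefore given by
$$
y=\exp(-\sigma t)\,\varphi,\qquad F=x\exp(-\sigma t)\,\Pi_F\varphi,\qquad M=m\exp(-\sigma t)\,\Pi_M\varphi .
$$
We use the identities $fg/\varphi=f+g-\varphi+(f-\varphi)(g-\varphi)/\varphi$ and $\int\exp(-\sigma t)\Pi_e\psi=\ell_e^{-1}\int\exp(-\sigma t)\psi$. They give
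\begin{align*}
\mathcal I(\rho_\varepsilon)-\mathcal I(r_\infty)={}&\varepsilon\Big[xm\Big(\frac1{\ell_F}+\frac1{\ell_M}-1\Big)-\frac m{\ell_M}+\frac{\kappa x}{\ell_F}\Big]\int_0^\infty\exp(-\sigma t)\,\psi\,dt\\
&+\varepsilon^2xm\int_0^\infty\exp(-\sigma t)\,\frac{(\Pi_F\psi-\psi)(\Pi_M\psi-\psi)}{\varphi}\,dt .
\end{align*}
By \eqref{eq:linopt} the bracket vanishes, which means that
$$
(\ell_F-1)(\ell_M-1)=\frac{R-1+\kappa\delta_M/\delta_F}R .
$$
Since $\ell_e-1\geq\sigma/\delta_e$, condition \eqref{eq:small} yields $\sigma\leq\sigma_*$. Hence $\Theta(\sigma,\omega_0)<0$.

The coefficient of $\varepsilon^2$ must be nonnegative in the limit $\varepsilon\to0$. Writing $\psi=\exp(\sigma t/2)\chi$ and using Plancherel's formula, we obtain
$$
\int_{\mathbb R}\Theta(\sigma,\omega)\,|\hat\chi(\omega)|^2\,d\omega\geq0\qquad\text{for every real }\chi\in C_c^\infty(0,\infty).
$$
The function $\Theta(\sigma,\cdot)$ is bounded, continuous and even. Take $\chi(t)=\chi_0(t/\lambda)\cos(\omega_0t)$ with $\chi_0\neq0$ fixed, and let $\lambda\to\infty$. Then $|\hat\chi|^2$ concentrates at $\pm\omega_0$, and we get $\Theta(\sigma,\omega_0)\geq0$. This is the required contradiction.\qed

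\end{document}
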